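\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}
\title{Can an Order Book Dependent Hawkes Process\\ Be Supercritical on Average?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hawkes intensity with baseline $c$ and kernel $\kappa$, a sum of exponentials, is multiplied by an environment that may react to past events in any way. The means of the environment that are compatible with stationarity are determined exactly. If the environment is normalized to have mean one, a stationary model exists if and only if one of the Riemann sums $\delta[c+\kappa(\delta)+\kappa(2\delta)+\cdots]$, $\delta>0$, is less than one. Hence, the average branching ratio can reach or exceed one if and only if $c<\kappa(0)/2$. In that case an arbitrarily small negative feedback is enough, while positive feedback never is. No moment conditions are used. The bounds follow from a sharp inequality for points on the line, which strengthens the classical energy minimizing property of equal spacing. The inequality also bounds a least squares estimator of the average branching ratio, whatever the data.
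\end{abstract}

\section{Introduction}

This paper determines how large the branching ratio of a stationary order book dependent Hawkes process can be on average. The model is the one of Mucciante and Sancetta (2023), MS hereafter. The counting process $N$ of trade arrivals has intensity
\begin{equation}
\lambda(t)=h(t)g(t),\qquad h(t)=c+\int_{(-\infty,t)}\kappa(t-s)\,dN(s),\qquad\kappa(t)=\sum_{l=1}^{L}d_{l}e^{-a_{l}t},\label{EQ_model}
\end{equation}
where $c>0$, $d_{l}>0$ and $0<a_{1}<\dots<a_{L}$. The predictable process $g\geq0$ is called the environment. In MS it is a linear function of covariates, typically the one-hot encodings of spreads, volume imbalances and durations.

Let $\rho:=\int_{0}^{\infty}\kappa(t)dt=\sum_{l}d_{l}/a_{l}$. If the environment were frozen at its current value, the branching ratio would be $\rho g(t)$. We call $\rho\E g$ the average branching ratio. This is a parameter that is estimated in practice: MS (Section 3) divide $g$ by its mean before fitting the kernel, so that the integral of the fitted kernel targets $\rho\E g$. However, their stationarity condition is $\rho\sup_{t}g(t)<1$, and it does not tell us what values $\rho\E g$ can take.

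There are two natural guesses. One is that $\rho\E g<1$ is necessary, as it is for constant $g$. The other is that there is no restriction. An order book that blocks trading for a short time after each trade keeps the process stable no matter how large $g$ is at other times. Both guesses are wrong. Define
\begin{equation}
H(\delta):=c+\sum_{k=1}^{\infty}\kappa(k\delta),\qquad G:=\sup_{\delta>0}\frac{1}{\delta H(\delta)}.\label{EQ_G}
\end{equation}
We show that, as we range over all stationary models with given $c$ and $\kappa$, the mean $\E g$ ranges over exactly the interval $(0,G)$. The constant $G$ is finite, and
\[
\rho G=1\ \text{ if }2c\geq\kappa(0),\qquad\rho G>1\ \text{ if }2c<\kappa(0).
\]
Thus the baseline, which plays no role in the stability of a linear Hawkes process, decides whether the model can be supercritical on average. We also show that the weak exogeneity condition of MS, used there to construct the process, forces $\rho\E g<1$ for every baseline.

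The starting point is the statistic $T^{-1}\int_{0}^{T}dN/h$, which enters the surrogate loss function of MS. Its expectation is $\E g$, but it depends on the event times only. So the problem is to place points on the line in a way that maximizes $\sum_{j}1/h(T_{j})$ per unit of time. We prove that equal spacing is optimal, not only for $1/h$, but for every nonnegative function of $h$.

\subsection{Remarks on the Literature}

Multiplicative order book factors have also been used by Wu et al.\ (2019) and Sfendourakis and Muni Toke (2021). The usual stability condition bounds the supremum of the factor, so that the arguments of Br\'{e}maud and Massouli\'{e} (1996) apply. Fitted models violate it. Sfendourakis and Muni Toke (2021) observe temporary supercriticality, and conjecture stability when subcritical states are visited long enough or often enough. In a related multivariate model, Kimura (2026) estimates a spectral radius of 1.30 in one state, and takes the radius 0.90 of the matrix averaged over states as evidence of stability. We are not aware of an earlier result on what stationarity implies for such an average when feedback is unrestricted.

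The closest results concern two special environments. For a periodic environment and an exponential kernel, it is known in epidemiology that the time average gives the threshold (Baca\"{e}r and Guernaoui, 2006). At the other extreme, Raad et al.\ (2020) show that a refractory period gives stability with no condition on the size of the kernel. Our extremal examples belong to their class. Their existence is not new, but their optimality is. Aubrun et al.\ (2022) and Sornette (2026) obtain stationarity at or above a unit endogeneity ratio, in other extensions of the Hawkes process, by allowing an infinite mean intensity. Here an infinite mean does not help: our bounds hold in that case too, and all our examples have finite mean.

It is classical that equal spacing minimizes the energy of points on a line for a convex decreasing potential (Ventevogel, 1978; see Cohn and Kumar, 2007, for universal optimality). That result is a lower bound on the average of $h$ over events. It gives no upper bound on the average of $1/h$, because Jensen's inequality points the wrong way. Our proof uses the exponentially smoothed running maximum, familiar from O'Connell and Yor (2001). One step (Lemma \ref{Lemma_order}) is modelled on the entropy inequalities for monotone difference schemes (Crandall and Majda, 1980).

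\subsection{Outline of the Paper}

Section \ref{Section_model} states the conditions. Section \ref{Section_results} gives the inequality for event times (Theorem \ref{Theorem_duration}), the range of $\E g$ (Theorem \ref{Theorem_range}), and the role of the sign of the feedback (Theorems \ref{Theorem_small} and \ref{Theorem_exog}). Section \ref{Section_estimation} considers finite samples and estimation. All proofs are in the Appendix.

\section{The Model\label{Section_model}}

\subsection{Conditions}

We view $N$ as a random measure on $\mathbb{R}$ with atoms $T_{j}$, and write $S_{t}N(\cdot)=N(t+\cdot)$. A function of a measure is causal if it only depends on the restriction to $(-\infty,0)$. It is nondecreasing if adding points cannot decrease it. We write $\E g$ for $\E g(0)$, and $r:=\E N((0,1])\leq\infty$ for the event rate.

\begin{condition}\label{Condition_stationary}
(Stationary Model) The point process $N$ is simple, locally finite and adapted to a filtration $(\mathcal{F}_{t})_{t\in\mathbb{R}}$, and $g\geq0$ is predictable. The pair $(N,g)$ is stationary, $h(0)<\infty$ almost surely (a.s.), and $\E g>0$. The intensity is (\ref{EQ_model}), i.e.\ $\E\int\xi\,dN=\E\int\xi hg\,dt$ for every predictable $\xi\geq0$.
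\end{condition}

\begin{condition}\label{Condition_exog}
(Weak Exogeneity) We have $g(t)=f(W(t),S_{t}N)$, where $f\geq0$ is bounded and measurable, and $f(w,\cdot)$ is causal and nondecreasing. The vector process $W$ is adapted, left continuous with right limits, and jointly stationary with $N$. Moreover, one of the following holds:

(a) for every $t$, $W(t)$ is independent of the restriction of $N$ to $(-\infty,t)$;

(b) $hg$ is the intensity of $N$ for the filtration $\mathcal{G}_{t}$ generated by the whole path of $W$ and the restriction of $N$ to $(-\infty,t]$.
\end{condition}

\subsection{Remarks on the Conditions}

\paragraph{Condition \ref{Condition_stationary}.}
The environment need not be bounded or Markovian, and $r$ may be infinite. Multiplying $(c,\kappa)$ by a constant and dividing $g$ by the same constant leaves the model unchanged. The quantities $\rho\E g$, $\rho G$ and $\kappa(0)/c$ do not depend on this normalization.

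\paragraph{Condition \ref{Condition_exog}.}
This is only used in Theorem \ref{Theorem_exog}. Version (a) is the independence condition stated in MS. Version (b) holds when $N$ is built by thinning a Poisson measure that is independent of $W$, and it allows for persistent $W$. Monotonicity means that trades can only make the environment more favourable to trading. It fails if trades deplete the book and a depleted book deters trading.

\section{The Range of the Average Branching Ratio\label{Section_results}}

\subsection{An Inequality for Implied Durations}

If events arrive every $\delta$ units of time, each of them finds $h=H(\delta)$. The function $H$ is a decreasing bijection from $(0,\infty)$ to $(c,\infty)$. Let $\tau$ be its inverse. We call $\tau(h(T_{j}))$ the implied duration at $T_{j}$. It is the spacing of the regular flow that would produce the same excitation. On average, implied durations cannot exceed actual durations.

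\begin{theorem}\label{Theorem_duration}
The following hold.
\begin{enumerate}
\item Let $t_{1}<\dots<t_{n}$ be real numbers and $h_{j}:=c+\sum_{i<j}\kappa(t_{j}-t_{i})$. Then,
\begin{equation}
\sum_{j=2}^{n}\tau(h_{j})\leq\frac{1}{a_{1}}\ln\sum_{i=1}^{n}e^{a_{1}(t_{i}-t_{1})}\leq t_{n}-t_{1}+\frac{\ln n}{a_{1}}.\label{EQ_finite}
\end{equation}
The first inequality is an equality if $L=1$.
\item For any stationary simple point process such that $h(0)<\infty$ a.s.,
\begin{equation}
\E\int_{0}^{1}\tau(h)\,dN\leq1.\label{EQ_stationary}
\end{equation}
This remains true if $\kappa$ is any nonzero, integrable, completely monotone function, e.g.\ a power law $(1+t)^{-p}$ with $p>1$.
\end{enumerate}
\end{theorem}

When $0<r<\infty$, let $\E^{0}$ be the Palm expectation, i.e.\ the average over events. Then (\ref{EQ_stationary}) reads $\E^{0}\tau(h)\leq1/r$. As $H$ is convex and decreasing, this implies the classical energy bound $\E^{0}h\geq H(1/r)$.

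The energy bound holds for all convex decreasing kernels, but (\ref{EQ_stationary}) can fail even for log-convex ones. Take $\kappa(t)=\max\{e^{-2t},e^{-2-t}\}$, which has a kink at $t=2$. Then $H$ has left and right derivatives $-p_{-}$ and $-p_{+}$ at $\delta=1$, with $p_{-}>p_{+}>0$. Let the durations alternate between $1+\epsilon$ and $1-\epsilon$, with a uniformly random phase. At events, $h$ alternates between the values $H(1)\mp s\epsilon+O(\epsilon^{2})$, where $s=\sum_{k\text{ odd}}|\kappa'(k)|$. The mean implied duration is $1+s\epsilon(p_{+}^{-1}-p_{-}^{-1})/2+o(\epsilon)$, which exceeds one for small $\epsilon>0$.

\subsection{Arbitrary Feedback}

Let $A(t)$ be the time elapsed since the last event strictly before $t$. The extremal environments are one-hot encodings of this single covariate with two bins:
\begin{equation}
g(t)=b\,1_{\{A(t)>\delta\}},\qquad b,\delta>0.\label{EQ_refill}
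\end{equation}
We can think of a book that is emptied by each trade and refilled after a delay $\delta$.

\begin{theorem}\label{Theorem_range}
Fix $c$ and $\kappa$ as in (\ref{EQ_model}). The constant $G$ in (\ref{EQ_G}) is finite and the following hold.
\begin{enumerate}
\item Under Condition \ref{Condition_stationary}, $\E g<G$.
\item For every $\gamma\in(0,G)$, there is an ergodic model satisfying Condition \ref{Condition_stationary}, with $g$ as in (\ref{EQ_refill}), such that $r<\infty$ and $\E g=\gamma$.
\item If $2c<\kappa(0)$, then $\rho G>1$. If $2c\geq\kappa(0)$, then $\rho G=1$, and Condition \ref{Condition_stationary} with $r<\infty$ implies that
\begin{equation}
\E g\leq\frac{r}{c-\kappa(0)/2+\rho r}.\label{EQ_rate}
\end{equation}
\item For every continuous $F:(c,\infty)\rightarrow[0,\infty)$, the supremum of $\E\int_{0}^{1}F(h)dN$ over all models satisfying Condition \ref{Condition_stationary} equals $\sup_{\delta>0}F(H(\delta))/\delta$.
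\end{enumerate}
\end{theorem}

Under the normalization $\E g=1$, Points 1 and 2 say that the parameter space of the stationary model is
\[
\Big\{(c,\kappa):\ \inf_{\delta>0}\delta\left[c+\kappa(\delta)+\kappa(2\delta)+\cdots\right]<1\Big\}.
\]
The integral in the usual condition $\int\kappa<1$ is replaced by the smallest Riemann sum, with the baseline in the place of $\kappa(0)$.

The threshold in Point 3 comes from the trapezoidal rule: $H(\delta)=c+\rho/\delta-\kappa(0)/2+O(\delta)$. For a regular flow, the time average of $h$ is $c+\rho/\delta$. However, events occur at the troughs of $h$, which lie about half a jump below the average. Timing the events in this way offsets $\kappa(0)/2$ units of baseline, and by (\ref{EQ_rate}) no environment offsets more.

When $L=1$, we have $1/(\rho G)=\inf_{x>0}x[c/d_{1}+1/(e^{x}-1)]$. Table \ref{Table_G} shows that the ceiling can be far above one.

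\begin{table}[h]
\centering
\caption{Supremum of the Average Branching Ratio when $L=1$.}\label{Table_G}
\medskip
\begin{tabular}{lccccc}
$\kappa(0)/c$ & $\leq2$ & 4 & 10 & 100 & 1000\\
\hline
$\rho G$ & 1 & 1.24 & 2.19 & 13.4 & 98.9
\end{tabular}
\end{table}

\subsection{The Size and the Sign of the Feedback}

The environment (\ref{EQ_refill}) switches between zero and a large value. Such swings are not needed in order to exceed one. Define the moving average of past activity
\[
U(t):=\int_{(-\infty,t)}\sum_{l=1}^{L}\frac{d_{l}}{a_{l}}e^{-a_{l}(t-s)}dN(s).
\]

\begin{theorem}\label{Theorem_small}
Suppose that $2c<\kappa(0)$ and $\epsilon\in(0,1)$. For all $u$ large enough, there is an ergodic model satisfying Condition \ref{Condition_stationary} with
\[
\rho g(t)=(1+\epsilon)1_{\{U(t)<u\}}+(1-\epsilon)1_{\{U(t)\geq u\}},
\]
such that the intensity has moments of all orders and $\rho\E g>1$.
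\end{theorem}

This process is supercritical more than half of the time. Its feedback is small, but negative. The next result shows that the sign is essential.

\begin{theorem}\label{Theorem_exog}
Under Conditions \ref{Condition_stationary} and \ref{Condition_exog}, $\rho\E g<1$ for every $c>0$. If $r<\infty$, then $\E g\leq r/(c+\rho r)$.
\end{theorem}

The last bound is an equality for the linear Hawkes process. The proof superposes $m$ conditionally independent copies of the market. This multiplies the baseline by $m$ and leaves the kernel unchanged, so that we cross the threshold in Theorem \ref{Theorem_range}. Weak exogeneity ensures that the mean of the environment does not fall in the process.

\section{Finite Samples and Estimation\label{Section_estimation}}

Suppose that we observe $N(T)\geq1$ events in $(0,T]$ and compute $h$ from these events only. Given $h$, MS estimate the environment by minimizing the surrogate loss
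\[
R_{T}(g;h)=-\frac{2}{T}\int_{0}^{T}\frac{g}{h}\,dN+\frac{1}{T}\int_{0}^{T}g^{2}dt.
\]
The following does not use stationarity. In Points 1 and 2 the parameters of $h$ are arbitrary and may depend on the data.

\begin{theorem}\label{Theorem_sample}
In the above setting, the following hold.
\begin{enumerate}
\item For every sample,
\begin{equation}
\frac{1}{T}\int_{0}^{T}\frac{dN}{h}\leq G\left(1+\frac{\ln N(T)}{a_{1}T}\right)+\frac{1}{cT}.\label{EQ_sample}
\end{equation}
\item Let $\hat{g}$ minimize $R_{T}(\cdot;h)$ over a class of bounded functions that contains $\hat{g}-s$ for all small enough $s>0$. Then $T^{-1}\int_{0}^{T}\hat{g}\,dt$ is also bounded by the right hand side of (\ref{EQ_sample}).
\item Let $N$ be a nonexplosive process with empty past at time zero and intensity (\ref{EQ_model}). Set $\gamma:=\liminf_{T}T^{-1}\int_{0}^{T}g\,dt$. Then, a.s.\ on $\{\gamma>G\}$,
\[
\liminf_{T\rightarrow\infty}\frac{\ln N(T)}{T}\geq a_{1}\left(\frac{\gamma}{G}-1\right).
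\]
\end{enumerate}
\end{theorem}

In the class used by MS, the condition in Point 2 holds if the constant has a positive coefficient, or if all the bins of one covariate do. It can fail for sparser fits. When it holds and the fitted parameters satisfy $2c\geq\kappa(0)$, the fitted average branching ratio is at most one, up to the remainder in (\ref{EQ_sample}), whatever generated the data. The fact that such an estimate does not exceed one is then little evidence of stationarity.

The rate in Point 3 cannot be improved in general. If $L=1$, $2c\geq d_{1}$ and $g=\gamma$ is constant, it equals $\gamma d_{1}-a_{1}$, which is the growth rate of the supercritical linear Hawkes process.

\section{Conclusion}

An order book dependent Hawkes process can be stationary and supercritical on average exactly when one event raises $h$ by more than twice the baseline. This requires a failure of weak exogeneity. The ceiling on the average branching ratio is explicit, and it is approached by a book that makes trading regular. The results describe which means are possible. They do not decide whether a given feedback rule is stable, and the sharp ceiling for mutually exciting event types is left open.

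\newpage
\part*{Appendix}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{section}{0}\renewcommand{\thesection}{A.\arabic{section}}

\section{Proofs}

Throughout, $Y_{l}(t):=\int_{(-\infty,t)}e^{-a_{l}(t-s)}dN(s)$ and $\phi_{l}(\delta):=1/(e^{a_{l}\delta}-1)$. Hence, $h=c+\sum_{l}d_{l}Y_{l}$ and $H=c+\sum_{l}d_{l}\phi_{l}$. Note that
\begin{equation}
|\phi_{l}'(\delta)|=\frac{a_{l}}{4\sinh^{2}(a_{l}\delta/2)},\label{EQ_phiPrime}
\end{equation}
so that $|H'|$ is decreasing. We use the standard facts of Palm calculus from Baccelli and Br\'{e}maud (2003, Ch.\ 1).

\subsection{Proof of Theorem \ref{Theorem_duration}}

For $a>0$ and $j\geq1$, define $M_{j}(a):=a^{-1}\ln\sum_{i\leq j}e^{at_{i}}$ and $y_{j}(a):=\sum_{i<j}e^{-a(t_{j}-t_{i})}$. For $j\geq2$, define
\begin{equation}
x_{j}(a):=M_{j}(a)-M_{j-1}(a)=\frac{1}{a}\ln\left(1+\frac{1}{y_{j}(a)}\right).\label{EQ_x}
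\end{equation}
Then $y_{j}(a_{l})=\phi_{l}(x_{j}(a_{l}))$, so that $x_{j}(a_{l})$ is the implied duration for the $l^{th}$ exponential alone. These durations telescope, and this proves the equality for $L=1$. For $L>1$, we bound $\tau(h_{j})$ by a sum with one term for each exponential. We then compare every exponential with the slowest one. Let
\[
w_{l}(\delta):=\frac{d_{l}|\phi_{l}'(\delta)|}{|H'(\delta)|},\qquad\Psi_{l}(x):=\int_{0}^{x}w_{l}(\delta)d\delta,\qquad C_{l}:=\sum_{k=l}^{L}\Psi_{k}.
\]
The weights $w_{l}$ are positive and sum to one, so that $C_{1}(x)=x$.

\begin{lemma}\label{Lemma_split}
For all $x_{1},\dots,x_{L}>0$, we have $\tau\big(c+\sum_{l}d_{l}\phi_{l}(x_{l})\big)\leq\sum_{l}\Psi_{l}(x_{l})$.
\end{lemma}

\begin{proof}
Call the left hand side $x$, so that $\sum_{l}d_{l}\phi_{l}(x)=\sum_{l}d_{l}\phi_{l}(x_{l})$. Since $1/|H'|$ is increasing, both for $x_{l}\geq x$ and for $x_{l}<x$,
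\[
\Psi_{l}(x_{l})-\Psi_{l}(x)=\int_{x}^{x_{l}}\frac{d_{l}|\phi_{l}'(\delta)|}{|H'(\delta)|}d\delta\geq\frac{d_{l}[\phi_{l}(x)-\phi_{l}(x_{l})]}{|H'(x)|}.
\]
Sum over $l$. The right hand sides add up to zero and $\sum_{l}\Psi_{l}(x)=x$.
\end{proof}

\begin{lemma}\label{Lemma_concave}
Each $C_{l}$ is increasing and concave.
\end{lemma}

\begin{proof}
For $i<k$, (\ref{EQ_phiPrime}) gives
\[
\frac{d}{d\delta}\ln\frac{w_{i}(\delta)}{w_{k}(\delta)}=a_{k}\coth(a_{k}\delta/2)-a_{i}\coth(a_{i}\delta/2)>0,
\]
because $z\coth z$ is increasing on $(0,\infty)$. Hence, for $l\geq2$, $C_{l}'/(1-C_{l}')=\sum_{k\geq l}\big(\sum_{i<l}w_{i}/w_{k}\big)^{-1}$ is decreasing. It follows that $C_{l}'>0$ is decreasing.
\end{proof}

\begin{lemma}\label{Lemma_order}
Let $C$ be nondecreasing and concave on $(0,\infty)$, with a bounded continuous derivative. If $0<\alpha<\beta$, then $\sum_{j=2}^{n}C(x_{j}(\beta))\leq\sum_{j=2}^{n}C(x_{j}(\alpha))$.
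\end{lemma}

\begin{proof}
Let $f_{a}(x):=-a^{-1}\ln(1-e^{-ax})$, which has derivative $-1/(e^{ax}-1)$. By (\ref{EQ_x}), for $j\geq2$,
\[
M_{j}(a)-t_{j}=a^{-1}\ln(1+y_{j}(a))=f_{a}(x_{j}(a)).
\]
Write $u_{j}:=x_{j}(\alpha)$, $v_{j}:=x_{j}(\beta)$ and $D_{j}:=M_{j}(\alpha)-M_{j}(\beta)$. Then $D_{1}=0$. For $j\geq2$, we have $D_{j}>0$ because $y_{j}(\alpha)>y_{j}(\beta)$, and
\begin{equation}
D_{j}=f_{\alpha}(u_{j})-f_{\beta}(v_{j}),\qquad v_{j}-u_{j}=D_{j-1}-D_{j}.\label{EQ_D}
\end{equation}
The function $K:=f_{\alpha}-f_{\beta}$ has a negative derivative, with $K(0+)=\infty$ and $K(\infty)=0$. Hence, it is a decreasing bijection of $(0,\infty)$. In consequence, $\theta:=C'\circ K^{-1}$ is nonnegative, bounded and nondecreasing.

By (\ref{EQ_D}), $D_{j}-K(u_{j})=f_{\beta}(u_{j})-f_{\beta}(v_{j})$ has the same sign as $v_{j}-u_{j}$. Given that $C'(u_{j})=\theta(K(u_{j}))$, we deduce that $[\theta(D_{j})-C'(u_{j})](v_{j}-u_{j})\geq0$. Using in turn the concavity of $C$, this inequality, and the monotonicity of $\theta$,
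\[
C(v_{j})-C(u_{j})\leq C'(u_{j})(v_{j}-u_{j})\leq\theta(D_{j})(D_{j-1}-D_{j})\leq\int_{D_{j}}^{D_{j-1}}\theta(z)dz.
\]
The sum over $j$ of the right hand side is $-\int_{0}^{D_{n}}\theta(z)dz\leq0$.
\end{proof}

\paragraph{Proof of Point 1.}
By Lemma \ref{Lemma_split} and summation by parts,
\[
\tau(h_{j})\leq\sum_{l=1}^{L}\Psi_{l}(x_{j}(a_{l}))=x_{j}(a_{1})+\sum_{l=2}^{L}\left[C_{l}(x_{j}(a_{l}))-C_{l}(x_{j}(a_{l-1}))\right].
\]
Sum over $j=2,\dots,n$. By Lemmas \ref{Lemma_concave} and \ref{Lemma_order}, the contribution of each $l\geq2$ is nonpositive. The first term gives $M_{n}(a_{1})-t_{1}$, which is the middle term in (\ref{EQ_finite}). The second inequality in (\ref{EQ_finite}) follows from $t_{i}\leq t_{n}$.

\paragraph{Proof of Point 2.}
On $\{N=0\}$ the integral vanishes. Otherwise, by stationarity, $N$ a.s.\ has infinitely many points on both half lines, so that $h>c$. Let $T_{1}$ be the first point in $[0,\infty)$ and apply Point 1 to the points in $[0,T)$. Including the points before time zero increases $h$, hence decreases $\tau(h)$. Therefore,
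\[
\int_{[0,T)}\tau(h)dN\leq\tau(h(T_{1}))+T+a_{1}^{-1}\ln(1+Y_{1}(T)).
\]
Divide by $T$ and let $T\rightarrow\infty$ along the integers. The right hand side tends to one in probability, because $Y_{1}(T)$ is finite and its law does not depend on $T$. By the ergodic theorem for nonnegative stationary sequences, the left hand side converges a.s.\ to the conditional expectation of $\int_{[0,1)}\tau(h)dN$ given the invariant sigma algebra. This limit is then at most one, and (\ref{EQ_stationary}) follows.

If $\kappa$ is integrable and completely monotone, Bernstein's theorem gives $\kappa(t)=\int_{(0,\infty)}e^{-at}\mu(da)$ for a measure $\mu$ that is finite on bounded sets. Restrict $\mu$ to $(0,m]$ and round $a$ up to the next multiple of $2^{-m}$. This gives finite sums of exponentials $\kappa_{m}\uparrow\kappa$, with associated $h_{m}\leq h$, $H_{m}\uparrow H$ and $\tau_{m}$. If $\delta<\tau(h)$, then $H_{m}(\delta)>h\geq h_{m}$ for large $m$, so that $\tau_{m}(h_{m})>\delta$. Hence, $\liminf_{m}\tau_{m}(h_{m})\geq\tau(h)$, and Fatou's lemma completes the proof.

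\subsection{Proof of Theorem \ref{Theorem_range}}

From $z/(e^{z}-1)=(z/2)\coth(z/2)-z/2$, we obtain
\begin{equation}
\delta H(\delta)=\left(c-\frac{\kappa(0)}{2}\right)\delta+\sum_{l=1}^{L}\frac{d_{l}}{a_{l}}\,\frac{a_{l}\delta}{2}\coth\frac{a_{l}\delta}{2}.\label{EQ_coth}
\end{equation}
On $(0,\infty)$, the function $z\coth z$ is strictly convex and greater than one, and it is $1+O(z^{2})$ near zero. Hence, $\delta H(\delta)$ is strictly convex and tends to $\rho$ as $\delta\downarrow0$. It is also greater than $c\delta$. It follows that $G<\infty$ and that the supremum in (\ref{EQ_G}) is attained at no more than one point.

\paragraph{Proof of Point 1.}
By definition of $G$, we have $1/x\leq G\tau(x)$ for all $x>c$. Equality holds on a set $\mathcal{X}$ with at most one element. As $1/h$ is predictable, (\ref{EQ_stationary}) gives
\begin{equation}
\E g=\E\int_{0}^{1}\frac{dN}{h}\leq G\,\E\int_{0}^{1}\tau(h)dN\leq G.\label{EQ_Eg}
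\end{equation}
If $\E g=G$, then a.s.\ $h\in\mathcal{X}$ at all events. However, $h$ is strictly decreasing between events whenever $h>c$, so that it spends no time in $\mathcal{X}$. Then $r=\E\int_{0}^{1}1_{\{h\in\mathcal{X}\}}dN=\E\int_{0}^{1}1_{\{h\in\mathcal{X}\}}hg\,dt=0$. This contradicts $\E g>0$.

\paragraph{Proof of Point 2.}
Fix $\delta>0$. A stationary version of (\ref{EQ_refill}) exists by Theorem 2.2 in Raad et al.\ (2020). We give a direct construction because we need continuity in $b$.

Let $Z_{j}:=(Y_{l}(T_{j})+1)_{l\leq L}$ be the state just after the $j^{th}$ event. Given $Z_{j}=z$, the next duration $\Delta_{j+1}$ has hazard $b1_{\{s>\delta\}}(c+\sum_{l}d_{l}z_{l}e^{-a_{l}s})$ at $s$, and $Z_{j+1,l}=1+z_{l}e^{-a_{l}\Delta_{j+1}}$. This defines a Markov chain on the compact set $\prod_{l}[1,1+\phi_{l}(\delta)]$. The law of $\Delta_{j+1}$ is continuous in $(z,b)$ in total variation. Moreover, $\Delta_{j+1}-\delta$ is nonnegative and stochastically smaller than an exponential variable with mean $1/(bc)$. In particular, the chain is Feller and has an invariant law $\pi_{b}$.

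This law is unique. To see it, start at time zero from $z$ and from $z'$, and feed the same sequence of durations into both recursions. The two versions of $h(t)$ differ by at most a constant times $e^{-a_{1}t}$, and the difference between the states tends to zero. Given that $h\geq c$ and $T_{j}\geq j\delta$, the loglikelihood ratio of the first $n$ durations is bounded, uniformly in $n$ and in the durations. Hence, the two laws of the sequence of durations are equivalent. It follows that a.s.\ limits of time averages of continuous functions of $Z_{j}$ are the same from $z$ and from $z'$. So there is only one ergodic invariant law, and $\pi_{b}$ is unique and ergodic. If $b_{k}\rightarrow b>0$, every weak limit point of $\pi_{b_{k}}$ is invariant for the chain with parameter $b$. Therefore, $b\mapsto\pi_{b}$ is weakly continuous.

The stationary sequence of durations is the Palm version of a stationary and ergodic point process, with rate $r=1/\E^{0}\Delta_{1}$. Let $\zeta(t)$ be any nonnegative causal function of $S_{t}N$. By the form of the hazard and the Palm inversion formula,
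\[
r\E^{0}\zeta(0)=r\E^{0}\zeta(T_{1})=r\E^{0}\int_{0}^{T_{1}}\zeta hg\,dt=\E[\zeta(0)h(0)g(0)].
\]
By Campbell's formula, this says that $hg$ is the intensity for the natural filtration. Hence, Condition \ref{Condition_stationary} holds, and $\E g=\E^{0}[1/h]/\E^{0}\Delta_{1}$ is continuous in $b$. At events, $h\leq H(\delta)$, so that
\[
\frac{1}{[\delta+1/(bc)]H(\delta)}\leq\E g\leq b.
\]
As $b$ ranges over $(0,\infty)$, $\E g$ takes every value in $(0,1/[\delta H(\delta)])$. It remains to choose $\delta$ such that $1/[\delta H(\delta)]>\gamma$.

\paragraph{Proof of Point 3.}
Let $c':=c-\kappa(0)/2$. By (\ref{EQ_coth}), $\delta H(\delta)=\rho+c'\delta+O(\delta^{2})$, so that $\rho G>1$ if $c'<0$. If $c'\geq0$, then $\delta H(\delta)>\rho+c'\delta\geq\rho$ for all $\delta$, so that $\rho G=1$. In this case $1/h\leq\varphi(\tau(h))$, where $\varphi(x):=x/(\rho+c'x)$ is increasing and concave. By Jensen's inequality and (\ref{EQ_stationary}), $\E g=r\E^{0}[1/h]\leq r\varphi(1/r)$, which is (\ref{EQ_rate}).

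\paragraph{Proof of Point 4.}
The upper bound follows from $F(h)\leq\tau(h)\sup_{\delta}F(H(\delta))/\delta$ and (\ref{EQ_stationary}). For the lower bound, use the model in the proof of Point 2. There, $T_{0}-T_{-k}-k\delta$ is nonnegative with Palm mean at most $k/(bc)$. By convexity of $\kappa$,
\[
\E^{0}|H(\delta)-h|\leq\sum_{k\geq1}|\kappa'(k\delta)|\frac{k}{bc}=\frac{|H'(\delta)|}{bc}.
\]
As $b\rightarrow\infty$, we also have $r\rightarrow1/\delta$. Fatou's lemma gives $\liminf_{b}r\E^{0}F(h)\geq F(H(\delta))/\delta$.

\subsection{Proof of Theorem \ref{Theorem_small}}

The vector $Y=(Y_{l})_{l\leq L}$ is a Markov process on $[0,\infty)^{L}$ with generator
\[
\mathcal{L}\varphi(y)=-\sum_{l}a_{l}y_{l}\partial_{l}\varphi(y)+\lambda(y)[\varphi(y+\mathbf{1})-\varphi(y)],
\]
where $\mathbf{1}$ is the vector of ones. Construct it by thinning a Poisson measure. It does not explode, being dominated by a linear Hawkes process. Between events, $U$ crosses the level $u$ at most once. So, for a fixed initial state, a.s.\ no Poisson atom lies on the graph of $\lambda$ or at a time when $U=u$. On a bounded time interval, all nearby initial states then accept the same atoms. Hence, the process is Feller.

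We first show that $U$ stays close to $u$. Below, the constants $B_{i}$ and those implicit in $O(\cdot)$ do not depend on $u$. The process $U$ has drift $-(h-c)$ and jumps of size $\rho$, and $a_{1}U\leq h-c\leq a_{L}U$. For $V_{\pm}:=e^{\pm\theta(U-u)}$,
\[
\mathcal{L}V_{\pm}=V_{\pm}\left\{\pm\theta c+h\left[g(e^{\pm\theta\rho}-1)\mp\theta\right]\right\}.
\]
The square bracket equals $-\epsilon\theta+O(\theta^{2})$ for $V_{+}$ on $\{U\geq u\}$, and for $V_{-}$ on $\{U<u\}$. Fix $\theta>0$ so that it is at most $-\epsilon\theta/2$ in both cases. Let $\eta:=\epsilon\theta/4$ and $u\geq\max\{1,4c/(\epsilon a_{1})\}$, so that $\theta c\leq\eta h$ on $\{U\geq u\}$. Then $\mathcal{L}V_{\pm}\leq-\eta hV_{\pm}$ on these respective sets. On their complements, $V_{\pm}\leq1$. Hence, $V:=V_{+}+V_{-}$ satisfies
\[
\mathcal{L}V\leq-\eta hV+B_{1}h\leq-\frac{\eta c}{2}V+h\left(B_{1}-\frac{\eta}{2}V\right)\leq-\frac{\eta c}{2}V+B_{2}u.
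\]
The last step holds because $V\leq2B_{1}/\eta$ implies $U\leq u+O(1)$. The sublevel sets of $V$ are compact. By Dynkin's formula and the Krylov--Bogoliubov argument, there is an invariant law with $\E V\leq B_{3}u$. One of its ergodic components satisfies the same bound, and we use that one. Under it, $\Pr(|U-u|>x)\leq B_{3}ue^{-\theta x}$. Thus $Y$ has moments of all orders and
\begin{equation}
\E(U-u)^{2}=O(\ln^{2}u).\label{EQ_U}
\end{equation}

Now use $\E\mathcal{L}\varphi(Y)=0$ for $\varphi$ equal to $y_{l}$, $y_{l}^{2}$ and $y_{l}y_{k}$. The first two choices give
\begin{equation}
\E Y_{l}=r/a_{l},\qquad\E[\lambda Y_{l}]=a_{l}\E Y_{l}^{2}-r/2.\label{EQ_moments}
\end{equation}
The third gives $(a_{l}+a_{k})\E[Y_{l}Y_{k}]=\E[\lambda(Y_{l}+Y_{k}+1)]$. Combined with (\ref{EQ_moments}), this is
\[
(a_{l}+a_{k})\Cov(Y_{l},Y_{k})=a_{l}\Var(Y_{l})+a_{k}\Var(Y_{k})\geq0.
\]
Therefore, $(d_{l}/a_{l})^{2}\Var(Y_{l})\leq\Var(U)=O(\ln^{2}u)$ by (\ref{EQ_U}). Also, $r\sum_{l}d_{l}/a_{l}^{2}=\E U=u+O(\ln u)$, so that $r$ grows linearly in $u$. By (\ref{EQ_moments}),
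\[
\E[\lambda h]=\rho r^{2}-\left(\frac{\kappa(0)}{2}-c\right)r+\sum_{l}d_{l}a_{l}\Var(Y_{l})<\rho r^{2}
\]
for $u$ large enough. By the Cauchy--Schwarz inequality, $r^{2}=(\E[gh])^{2}\leq\E g\,\E[\lambda h]<r^{2}\rho\E g$.

\subsection{Proof of Theorem \ref{Theorem_exog}}

Under version (a) of Condition \ref{Condition_exog}, the intensity of $N$ for its natural filtration is $h(t)\bar{f}(S_{t}N)$, where $\bar{f}(\nu):=\E f(W(0),\nu)$. The function $\bar{f}$ is bounded, causal and nondecreasing, and $\E\bar{f}(N)=\E g$. This is version (b) with constant $W$. Hence, we only need to consider (b).

We work on the canonical space $\Omega$ of $(W,N)$, which is standard Borel, with law $P$. Let $\mathcal{T}:=\bigcap_{s}\mathcal{G}_{s}$, and let $P_{\omega}$ be a regular conditional distribution given $\mathcal{T}$, with expectation $\E_{\omega}$.

\begin{lemma}\label{Lemma_FKG}
For $P$-almost every $\omega$ and all $z>0$,
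\[
\E_{\omega}\left[g(0)\frac{h(0)}{h(0)+z}\right]\geq\E_{\omega}[g(0)]\,\E_{\omega}\left[\frac{h(0)}{h(0)+z}\right].
\]
\end{lemma}

\begin{proof}
Fix $s<0$. Given $\mathcal{G}_{s}$, the law of $N$ on $(s,0]$ is determined by its intensity (Jacod, 1975, Theorem 3.4). It is therefore the law of the process that keeps the atoms $(t,v)$ of an independent unit Poisson measure on $(s,0]\times(0,\infty)$ for which $v\leq\lambda(t)$. As $f$ is bounded, this process is dominated by a linear Hawkes process, which a.s.\ has finitely many points in $(s,0]$.

The intensity is nondecreasing in the past of $N$. By induction over the points of the dominating process, adding Poisson atoms can only add points to $N$. Thus $g(0)$ and $h(0)/(h(0)+z)$ are bounded nondecreasing functions of the Poisson measure. (On the null set where the dominating process explodes, give them the values $\sup f$ and $1$.) By the Harris--FKG inequality, any two such functions have nonnegative covariance (Last and Penrose, 2018, Theorem 20.4). This proves the inequality conditionally on $\mathcal{G}_{s}$. Let $s\rightarrow-\infty$ and use the reverse martingale convergence theorem for rational $z$. The result extends to all $z>0$ by continuity.
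\end{proof}

Let $m\geq2$ be an integer such that $2mc\geq\kappa(0)$. On $\Omega^{m}$ define $Q:=\int P_{\omega}^{\otimes m}P(d\omega)$, and denote by $(N_{i},g_{i},h_{i})$ the processes of the $i^{th}$ coordinate. Time shifts preserve $P$ and map $\mathcal{T}$ onto itself. Hence, the $m$ copies are jointly stationary under $Q$. Checking on rectangles, we can also write
\[
Q(d\omega_{1},\dots,d\omega_{m})=P(d\omega_{1})P_{\omega_{1}}(d\omega_{2})\cdots P_{\omega_{1}}(d\omega_{m}).
\]
Let $\xi\geq0$ be predictable for the filtration generated by $\mathcal{G}_{t}$ in the first coordinate and by the whole of the other coordinates. The kernel $P_{\omega_{1}}$ is $\mathcal{T}$-measurable, so that integrating out $\omega_{2},\dots,\omega_{m}$ turns $\xi$ into a $\mathcal{G}_{t}$-predictable process. In consequence, $\E_{Q}\int\xi\,dN_{1}=\E_{Q}\int\xi h_{1}g_{1}dt$. The same holds for each copy, by symmetry. Taking $\xi(t)$ to be the indicator that $t$ is a point of another copy shows that the copies have no common points.

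It follows that $\bar{N}:=\sum_{i}N_{i}$ is simple and stationary. For the joint filtration it has intensity $\bar{h}\bar{g}$, where
\[
\bar{h}(t):=\sum_{i=1}^{m}h_{i}(t)=mc+\int_{(-\infty,t)}\kappa(t-s)d\bar{N}(s),\qquad\bar{g}:=\sum_{i=1}^{m}\frac{h_{i}}{\bar{h}}g_{i}.
\]
Under $P_{\omega}^{\otimes m}$ the copies are independent and identically distributed, so that $h_{i}(0)/\bar{h}(0)$ has mean $1/m$. Condition on the other copies and apply Lemma \ref{Lemma_FKG} with $z=\sum_{k\neq i}h_{k}(0)$. We deduce that $g_{i}(0)h_{i}(0)/\bar{h}(0)$ has mean at least $\E_{\omega}[g(0)]/m$. Summing over $i$ and integrating over $\omega$ gives $\E_{Q}\bar{g}\geq\E g$.

The pair $(\bar{N},\bar{g})$ satisfies Condition \ref{Condition_stationary} with baseline $mc$ and rate $mr$. By Points 1 and 3 in Theorem \ref{Theorem_range}, $\rho\E g\leq\rho\E_{Q}\bar{g}<1$. If $r<\infty$, (\ref{EQ_rate}) gives $\E g\leq mr/(mc-\kappa(0)/2+\rho mr)$, and we let $m\rightarrow\infty$.

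\subsection{Proof of Theorem \ref{Theorem_sample}}

\paragraph{Proof of Point 1.}
The first event contributes $1/c$ to the integral. For the others, use $1/h\leq G\tau(h)$ and (\ref{EQ_finite}).

\paragraph{Proof of Point 2.}
For small $s>0$,
\[
0\leq R_{T}(\hat{g}-s;h)-R_{T}(\hat{g};h)=\frac{2s}{T}\left(\int_{0}^{T}\frac{dN}{h}-\int_{0}^{T}\hat{g}\,dt\right)+s^{2}.
\]
Divide by $s$, let $s\downarrow0$ and use Point 1.

\paragraph{Proof of Point 3.}
Let $\Gamma_{T}:=\int_{0}^{T}g\,dt$. The process $\int_{0}^{T}dN/h-\Gamma_{T}$ is a locally square integrable martingale. Its predictable variation is $\int_{0}^{T}(g/h)dt\leq\Gamma_{T}/c$. By the strong law for martingales, it is $o(\Gamma_{T})$ a.s.\ on $\{\Gamma_{\infty}=\infty\}$. Hence, $\liminf_{T}T^{-1}\int_{0}^{T}dN/h=\gamma$ a.s.\ on $\{\gamma>G\}$. The claim follows by rearranging (\ref{EQ_sample}).

\section*{References}
\begingroup
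\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Aubrun, C., M. Benzaquen and J.-P. Bouchaud (2022) On Hawkes Processes with Infinite Mean Intensity. arXiv:2112.14161.

Baca\"{e}r, N. and S. Guernaoui (2006) The Epidemic Threshold of Vector-Borne Diseases with Seasonality. \emph{Journal of Mathematical Biology} 53, 421--436.

Baccelli, F. and P. Br\'{e}maud (2003) \emph{Elements of Queueing Theory}, 2nd ed. Springer.

Br\'{e}maud, P. and L. Massouli\'{e} (1996) Stability of Nonlinear Hawkes Processes. \emph{Annals of Probability} 24, 1563--1588.

Cohn, H. and A. Kumar (2007) Universally Optimal Distribution of Points on Spheres. \emph{Journal of the American Mathematical Society} 20, 99--148.

Crandall, M.G. and A. Majda (1980) Monotone Difference Approximations for Scalar Conservation Laws. \emph{Mathematics of Computation} 34, 1--21.

Jacod, J. (1975) Multivariate Point Processes: Predictable Projection, Radon--Nikodym Derivatives, Representation of Martingales. \emph{Zeitschrift f\"{u}r Wahrscheinlichkeitstheorie und verwandte Gebiete} 31, 235--253.

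Kimura, A. (2026) Extended State-Dependent Hawkes Process for Limit Order Books: Mathematical Foundation and the Reproduction of Volatility Signature Plots. arXiv:2604.23961.

Last, G. and M. Penrose (2018) \emph{Lectures on the Poisson Process}. Cambridge University Press.

Mucciante, L. and A. Sancetta (2023) Estimation of an Order Book Dependent Hawkes Process for Large Datasets. arXiv:2307.09077.

O'Connell, N. and M. Yor (2001) Brownian Analogues of Burke's Theorem. \emph{Stochastic Processes and their Applications} 96, 285--304.

Raad, M.B., S. Ditlevsen and E. L\"{o}cherbach (2020) Stability and Mean-Field Limits of Age Dependent Hawkes Processes. \emph{Annales de l'Institut Henri Poincar\'{e}, Probabilit\'{e}s et Statistiques} 56. arXiv:1806.06370.

Sfendourakis, E. and I. Muni Toke (2021) LOB Modeling Using Hawkes Processes with a State-Dependent Factor. arXiv:2107.12872.

Sornette, D. (2026) Critical Hawkes Processes with Random Fertilities: Stationarity in Law Beyond Infinite Mean Activity. arXiv:2605.24595.

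Ventevogel, W.J. (1978) On the Configuration of a One-Dimensional System of Interacting Particles with Minimum Potential Energy per Particle. \emph{Physica A} 92, 343--361.

Wu, P., M. Rambaldi, J.-F. Muzy and E. Bacry (2019) Queue-Reactive Hawkes Models for the Order Flow. arXiv:1901.08938.

\endgroup
\end{document}
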